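# Gaussian graphical models on network-linked data when the network is hidden

Claude

*Autonomous unpublished manuscript*

## Abstract

Network cohesion makes it possible to fit a Gaussian graphical model to observations with individual means, provided the network linking them is observed. We determine how far this proviso can be relaxed. Under the cohesion assumption of Li, Qian, Levina and Zhu on the square lattice, no method that lacks the network beats the rate of the ordinary graphical lasso, and none is consistent once the means can vary nontrivially. If the Laplacian penalty of the means is bounded instead, a hidden network can leave a usable trace in the data. The minimax entrywise error for the precision matrix is then of order $(\log\log n)^7/(\log n)^4$ on networks of dimension below two, $1/\log\log n$ in dimension two, and constant above two. On the square lattice with penalty at most $R$, the minimax error for the covariance matrix is $(1+o(1))R/(\pi\log\log n)$. Revealing $m$ disjoint edges of this lattice changes the rate to the smaller of the hidden-network rate and $\sqrt{\log p/m}$.

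## 1. Introduction

Observations collected on a network are rarely identically distributed. This is a serious difficulty for graphical models, because variation in the means of two variables looks like dependence between them. Li, Qian, Levina and Zhu (2020) showed that it can be overcome when the means are *cohesive*, that is, similar at linked nodes. Their GNC-lasso smooths the data with the network Laplacian and applies the graphical lasso (glasso) to the residuals. On their main example, the square lattice, it is consistent for cohesion rates $\delta>3/8$ when $p$ is polynomial in $n$.

That guarantee takes the whole network as input, and links are often expensive to collect or withheld for privacy. The two network-free methods in their simulations, glasso and clustering followed by glasso, both recover the graph less well. A better network-free method might still exist, since cohesion restricts which collections of values the means can take, even if we do not know which observation sits at which node.

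In this paper we find the best accuracy that any such method can reach. The minimax entrywise errors for the precision matrix are as follows.

| Assumption on the means | Hidden network | Order of the minimax error |
|---|---|---|
| cohesion rate $\delta$ | square lattice | $\min\{1,\ \sqrt{\log p/n}+n^{(1-2\delta)/3}\}$ |
| bounded Laplacian penalty | dimension $1\le d<2$ | $(\log\log n)^7/(\log n)^4$ |
| bounded Laplacian penalty | dimension $d=2$ | $1/\log\log n$ |
| bounded Laplacian penalty | dimension $d>2$ | $1$ |

The obstruction is that a Gaussian sample, suitably arranged on the network, is itself cohesive. On the square lattice it can be arranged with a Laplacian penalty of only about $\pi\log\log n$, and this accounts for the minimax error down to its constant. Below dimension two, Gaussian tails are too expensive, and the problem is decided at the edge of the distribution of the means. We also find how many lattice edges must be revealed to reach a given accuracy.

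Section 2 describes the model, our estimators and earlier work. Section 3 states the matching upper and lower bounds, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Gaussian graphical model with a hidden network

### 2.1 Preliminaries

As in Li et al. (2020), the *network* links the $n$ observations and the *graph* links the $p$ variables. The Laplacian $L$ of the network satisfies $v^TLv=\sum_{i\sim i'}(v_i-v_{i'})^2$, with edge weights included if there are any. We call this the *penalty* of $v$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_{\infty,\infty}$ is the largest absolute row sum. For a vector, $\|\cdot\|_0$ counts nonzero entries. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\bar\Phi=1-\Phi$.

Throughout, $n$ is sufficiently large and $n^{c_0}\le p\le e^{\sqrt n}$ for a fixed $c_0>0$. The constants $c,C$, and those implicit in $\asymp$, depend only on $c_0$ and the fixed parameters $\kappa_0,b,\delta,d,\kappa,R$ introduced below.

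### 2.2 The hidden-network model

The rows of $X\in\mathbb R^{n\times p}$ are independent Gaussian vectors with a common covariance $\Sigma=\Theta^{-1}$, and
$$\mathbb EX=\Pi M .$$
Here $M$ belongs to a class $\mathcal M$ of matrices cohesive on the network, and $\Pi$ is an unknown permutation matrix. An estimator may thus know the shape of the network, but not the position of any observation in it.

On $\Sigma$ we impose the usual glasso conditions. Let $S$ be the support of $\Theta$, let $\Gamma=\Sigma\otimes\Sigma$, and fix $\kappa_0\ge4$. The class $\mathcal P$ consists of all $\Sigma$ with eigenvalues in $[1/2,2]$ such that
$$\max_j\|\Theta_{j\cdot}\|_0,\ \ \|\Sigma\|_{\infty,\infty},\ \ \|(\Gamma_{SS})^{-1}\|_{\infty,\infty}\le\kappa_0,\qquad \max_{e\notin S}\|\Gamma_{eS}(\Gamma_{SS})^{-1}\|_1\le1-1/\kappa_0 .$$
The minimax error is
$$r_\Theta(\mathcal M)=\inf_{\hat\Theta}\ \sup_{\Sigma\in\mathcal P,\ M\in\mathcal M,\ \Pi}\mathbb E\|\hat\Theta-\Theta\|_\infty ,$$
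and $r_\Sigma(\mathcal M)$ is defined likewise. We write $r(\mathcal M)$ in statements that hold for both.

### 2.3 Fitting the model without the network

Our estimator never estimates the individual means. It extracts the noise variance of each linear combination $Xu$ from the empirical distribution of its entries. It has two versions, chosen according to the dimension $d$ of the network (Definition 2 below).

For $y\in\mathbb R^n$ let
$$\Lambda_y(s)=\log\Big(\frac1n\sum_ie^{sy_i}\Big)+\log\Big(\frac1n\sum_ie^{-sy_i}\Big).$$
For a large constant $B\ge1$, let $\mathcal G$ be the set of laws $G$ on $[-B,B]$ whose largest support point $\beta_G$ satisfies $G([\beta_G-x,\beta_G])\ge x^B/B$ for $0<x\le1$.

**Algorithm 1.**

1. *Variance estimation.* For each $u=e_j$ and $u=e_j\pm e_k$ with $j\ne k$, let $y$ be $Xu$ with its entries clipped to $[-T,T]$, where $T=\sqrt{\log n\,\log\log n}$.
   - If $d=2$, put $s_0=\log\log n$, $s_1=\sqrt{\log n}/\log\log n$, and
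   $$\hat\sigma^2(u)=\frac1{\log(s_1/s_0)}\int_{s_0}^{s_1}\frac{\Lambda_y(s)}{s^3}\,ds .$$
   - If $d<2$, put $K=2\lfloor\log n/(200\log\log n)\rfloor$. Call $\sigma^2\in[0,4]$ *feasible* if, for some $G\in\mathcal G$, each of the first $K$ moments of $G*N(0,\sigma^2)$ is within $n^{-1/6}$ of the corresponding sample moment of $y$. Let $\hat\sigma^2(u)$ be the infimum of the feasible values, or $1$ if there are none.
2. *Covariance estimation.* Set $\hat\Sigma_{jj}=\hat\sigma^2(e_j)$ and $\hat\Sigma_{jk}=\{\hat\sigma^2(e_j+e_k)-\hat\sigma^2(e_j-e_k)\}/4$.
3. *Graph estimation.* Apply glasso to a positive semidefinite matrix nearest to $\hat\Sigma$ in $\|\cdot\|_\infty$.

For $d=2$, the first two steps use none of the parameters of the model.

### 2.4 Related work

When the design is known, noise variance is classically estimated by differencing neighbors (Rice, 1984; Cai, Levine and Wang, 2009). Madrid Padilla (2022) does this on general networks. Work on seriation and unlinked regression allows an unknown ordering but targets the signal (Flammarion, Mao and Rigollet, 2019; Rigollet and Weed, 2019; Durot and Mukherjee, 2024).

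Our problem is closer to deconvolution with unknown noise variance. Reading the variance from a Laplace or Fourier transform goes back at least to Matias (2002) and Butucea and Matias (2005). The closest result is that of Kotekal (2024), who proved that the minimax error for the variance is of order $\log\log n/\log n$ when the means are only assumed bounded. In our setting the means are bounded for $d<2$, and hidden cohesion improves his rate to nearly its fourth power. For $d\ge2$ they are unbounded.

Several of our tools are borrowed. Comparing Gaussian mixtures through their moments is standard (Wu and Yang, 2020). Lemma 8 is a restricted-range inequality in the manner of Mhaskar and Saff (1985), and Lemma 5 uses Maz'ya's truncation method. The bias bounds for $d=2$ are relatives of the inequalities of Moser (1971) and Brezis and Wainger (1980). Our treatment of Gaussian spacings follows Boucheron and Thomas (2012).

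## 3. Theoretical properties

### 3.1 Cohesion assumptions

We use two notions of cohesion. The first is Assumption 1 of Li et al. (2020), on the $N\times N$ lattice with $n=N^2$. Let $u_1,\dots,u_n$ be the usual cosine eigenbasis of $L$, and let $\tau_i$ be the eigenvalues divided by the average degree.

**Definition 1 (Cohesion rate).** For $\delta,b>0$, the class $\mathcal C_\delta$ contains the matrices each of whose columns $v$ satisfies $\|v\|_2^2\le b^2n$ and
$$\tau_i\,|u_i^Tv|\le n^{-(1+\delta)/3-1/2}\|v\|_2\quad\text{for all }i .$$

The second notion bounds the quantity that GNC-lasso penalizes, and applies to more general networks.

**Definition 2 (Dimension).** A network has dimension $d\ge1$, with constant $\kappa$, if the following two conditions hold.

- (D1) Whenever $\|g\|_0\le n/2$, we have $\|g\|_2^2\le\kappa\|g\|_0^{2/d}\,g^TLg$.
- (D2) The nodes can be numbered so that $v^TLv\le\kappa\sum_{i<n}\min(i,n-i)^{2-2/d}(v_{i+1}-v_i)^2$ for all $v$.

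Upper bounds will use only (D1), a Faber–Krahn inequality, and lower bounds only (D2). Both conditions survive any change to the network that alters the penalty by a bounded factor.

**Proposition 1.** *The lattice $\{0,\dots,N-1\}^d$ has dimension $d$, with $\kappa$ depending only on $d$. For real $1\le d<2$, so does the path with edge weights $\min(i,n-i)^{2-2/d}$.*

**Definition 3 (Bounded penalty).** On a network of dimension $d$, for fixed $R,b>0$, the class $\mathcal E_R$ contains the matrices each of whose columns $v$ satisfies $\|v\|_2^2\le b^2n$ and $v^TLv\le Rn^{1-2/d}$.

This is the smallest scale of penalty that permits nontrivial cohesion. Indeed, (D1) bounds the sample variance of a column by a multiple of $R$, while (D2) shows that a small multiple of $v_i=i/n$ is allowed.

### 3.2 Error bounds under a cohesion rate

**Theorem 1.** *On the square lattice, for every $\delta>0$,*
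$$r(\mathcal C_\delta)\asymp\min\Big\{1,\ \sqrt{\frac{\log p}{n}}+n^{(1-2\delta)/3}\Big\}.$$
*For $\delta>1/2$ this rate is attained by the sample covariance matrix and the ordinary glasso.*

Under this assumption, no clustering or other preprocessing can improve the worst-case rate obtained by ignoring the heterogeneity. Consistency is possible exactly when $\delta>1/2$, which is when the sample variance of every column of $M$ is forced to vanish. For $3/8<\delta\le1/2$ and polynomial $p$, GNC-lasso is consistent and no network-free method is.

### 3.3 Error bounds under a bounded penalty

**Theorem 2.** *On every network of dimension $d$,*
$$r(\mathcal E_R)\asymp\begin{cases}(\log\log n)^7/(\log n)^4,&1\le d<2,\\ 1/\log\log n,&d=2,\\ 1,&d>2.\end{cases}$$
*For $d\le2$ the rate is attained by Algorithm 1.*

The sample covariance is inconsistent in all three cases. So for $d\le2$, merely knowing that the network exists restores consistency. The square lattice is critical, and there we can identify the constant.

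**Theorem 3.** *On the square lattice,*
$$r_\Sigma(\mathcal E_R)=(1+o(1))\,\frac{R}{\pi\log\log n},$$
*and this is attained by $\hat\Sigma$ from Algorithm 1, with entries truncated to $[-2,2]$.*

The factor $\pi$ comes from the corners. The least favorable means put the two tails of a Gaussian sample at opposite corners of the lattice, and each tail costs $(\pi/2)\log\log n$ in penalty.

### 3.4 A partially observed network

Now suppose we are told that observations $2l-1$ and $2l$ are neighbors, for $l=1,\dots,m$. Let $r^{(m)}$ be the minimax error when $\Pi$ is restricted accordingly.

**Theorem 4.** *On the square lattice, let $\mathcal M$ be $\mathcal E_R$, or $\mathcal C_\delta$ with $\delta\ge1/2$. Uniformly over $1\le m\le n/4$,*
$$r^{(m)}(\mathcal M)\asymp\min\Big\{r(\mathcal M),\ \sqrt{\frac{\log p}m}\Big\}.$$
*The lower bound also holds for $\mathcal C_\delta$ with $\delta<1/2$.*

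It is therefore rate-optimal either to ignore the links or to discard all unlinked observations. Under $\mathcal E_R$, the entire unlinked sample is worth only about $(\log\log n)^2\log p$ linked pairs. Under $\mathcal C_{1/2}$, the i.i.d. rate $\sqrt{\log p/n}$ requires order $n$ revealed edges.

The proofs also give the threshold for recovering the graph.

**Corollary 1 (Support recovery).** *Let $r$ be any of the rates in Theorems 1, 2 and 4. If $r\to0$ and every edge has $|\Theta_{jk}|\ge Cr$, the graph can be recovered with probability at least $1-1/n$. Conversely, every method fails with probability at least $1/3$ on some model whose graph is empty or is a single edge with $|\Theta_{jk}|\ge cr$.*

## 4. Discussion

The polynomial rates of Li et al. (2020) under nontrivial cohesion cannot be had on the lattice without observed links. What can be had depends on the tails that cohesion allows the means to have.

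These are worst-case and asymptotic statements, and Algorithm 1 is designed to certify the rates rather than for use at moderate $n$. Our least favorable means have only two nonconstant columns. If many columns were known to vary along the network, neighbors might be identified from the data, but cohesion alone does not promise this. Theorem 4 likewise takes the least favorable location of the revealed edges.

We have not characterized the rate on arbitrary networks. If a network forces the means to take a bounded number of values, the problem resembles a finite Gaussian mixture, where rates are polynomial (Wu and Yang, 2020). A general formula would have to connect that regime with Theorem 2.

## Appendix A. Proofs

Write $\ell=\log\log n$, and let $Z$ denote a standard normal variable. The Mills ratio
$$\zeta(x)=\bar\Phi(x)/\phi(x)=\int_0^\infty e^{-xu-u^2/2}\,du$$
is decreasing, has bounded derivatives of every order on $[0,\infty)$, and satisfies $\zeta(x)\sim1/x$ as $x\to\infty$.

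### A.1 Common steps

The first lemma is the deterministic part of the proof of Theorem 1 in Ravikumar et al. (2011). Li et al. (2020) use it in the same way.

**Lemma 1.** *Let $\Sigma\in\mathcal P$, and let $\tilde\Sigma$ be positive semidefinite with $\|\tilde\Sigma-\Sigma\|_\infty\le\nu\le c$. Glasso with input $\tilde\Sigma$ and off-diagonal penalty $8\kappa_0\nu$ selects no false edges and satisfies $\|\hat\Theta-\Theta\|_\infty\le C\nu$.*

The projection in Step 3 at most doubles the error, and final estimates can be truncated to $[-2,2]$. For each upper bound it therefore suffices to bound $\|\hat\Sigma-\Sigma\|_\infty$ with probability $1-1/n$. Upper bounds of constant order are trivial.

**Lemma 2.** *Let $Y$ have $k\ge\log p$ independent Gaussian rows with covariance $\Sigma\in\mathcal P$, and let each column of $H=\mathbb EY$ have squared norm at most $D$. With probability at least $1-1/n$,*
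$$\|Y^TY/k-\Sigma\|_\infty\le C\big(\sqrt{\log p/k}+D/k\big).$$

*Proof.* Write $Y=H+E$. The entries of $H^TH$ are at most $D$ in absolute value. Those of $H^TE$ are centered Gaussian with variance at most $2D$. Those of $E^TE/k-\Sigma$ obey Bernstein's inequality. Take a union bound, using $\log n\le C\log p$ and $\sqrt{D\log p}\le D+\log p$. ∎

All our lower bounds use the single-edge models
$$\Sigma(w,t)=I-tww^T,\qquad\Sigma(w,t)^{-1}=I+\tfrac t{1-2t}ww^T,\qquad w=e_j\pm e_k,\quad 0\le t\le\tfrac14 .$$
They belong to $\mathcal P$: the three quantities bounded by $\kappa_0$ are at most $2$, $1$ and $4$, and $\Gamma_{eS}=0$ for $e\notin S$.

A *hypothesis* consists of such a covariance and a random mean matrix. We arrange that the mean is admissible, after relabeling, with probability at least $9/10$, and that every test between the hypotheses has average error at least $1/2-o(1)$. Every method then fails with probability at least $1/3$ at some admissible parameter. The hypotheses have different graphs, and their covariances and precisions are $t$-separated. This gives $r\ge ct$ and the second half of Corollary 1. The first half follows from Lemma 1.

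Put $w_l=e_{2l-1}+e_{2l}$ for $l\le p/2$. By Fano's inequality, laws $P_l$ of the data with covariance parameters $\Sigma(w_l,t)$ meet the testing requirement if, for some law $P_0$,
$$\max_l\mathrm{KL}(P_l\,\|\,P_0)\le\tfrac14\log p.\tag{1}$$

*Proof of Proposition 1.* A set of $k\le n/2$ lattice nodes has at least $ck^{1-1/d}$ boundary edges (Bollobás and Leader, 1991). The Dirichlet form of Cheeger's inequality then gives (D1).

For (D2), number the nodes by their coordinate sum. If node $i\le n/2$ has sum $k$, then $i\ge c(k+1)^d$. Every edge $\{i',i''\}$ with $i'\le i<i''$ lies within levels $k-1,k,k+1$, which hold at most $C(k+1)^{d-1}\le Ci^{1-1/d}$ nodes. This bounds both the number of such edges and their lengths $i''-i'$. The case $i>n/2$ is symmetric. Now sum $(v_{i''}-v_{i'})^2\le(i''-i')\sum_{i'\le i<i''}(v_{i+1}-v_i)^2$ over the edges.

For the weighted path, (D2) is immediate. If $\|g\|_0=k\le n/2$, each node is within $k$ steps of a zero of $g$, and any $k$ reciprocal weights sum to at most $Ck^{2/d-1}$. Cauchy–Schwarz gives $g_i^2\le Ck^{2/d-1}g^TLg$, hence (D1). ∎

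### A.2 Proof of Theorem 1

We construct a cohesive vector whose entries look like a Gaussian sample. With Theorem 4 in mind, we allow $m\ge0$ revealed edges.

**Lemma 3.** *There is a function $a$ on $[0,1]^2$, with Lipschitz gradient, such that:*

1. *$a(z)$ is uniform on $[0,1]$ when $z$ is uniform, and $a((1,1)-z)=1-a(z)$;*
2. *$a(z)=\pi|z|^2/4$ for $|z|\le1/4$, and $a(z)>\pi/64$ elsewhere;*
3. *$\{1/8\le a\le1/2\}=\{1/2\le z_1+z_2\le1\}$, and $a(z)=(z_1+z_2)^2/2$ on this set.*

*Proof.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/3,\infty)$. On the positive quadrant set
$$g(z)=(1-\chi(|z|))\,|z|+\chi(|z|)\,(z_1+z_2).$$
Its radial derivative is at least $1$. By the implicit function theorem in polar coordinates, the area $F(s)$ of $\{g\le s\}$ is smooth and strictly increasing for $s>0$. It equals $\pi s^2/4$ for $s\le1/4$ and $s^2/2$ for $s\ge1/2$. Take $a=F\circ g$ on $\{z_1+z_2\le1\}$ and extend by the stated symmetry. Values and gradients agree along $z_1+z_2=1$. ∎

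Place the nodes at the centers of the $N^2$ cells of side $h=1/N$, and rank them by increasing $a$, breaking ties arbitrarily. Since $a$ is Lipschitz and uniformly distributed,
$$\operatorname{rank}(z)=n\,a(z)+O(N).\tag{2}$$

**Lemma 4.** *Let $0\le m\le n/4$. Let $\xi\in\mathbb R^n$ have its first $2m$ entries zero and the others i.i.d. $N(0,1)$. There is a deterministic vector $v$ on the lattice with*
$$\|v\|_2^2\le2n,\qquad\|Lv\|_1\le C,\qquad v^TLv\le C\ell,\qquad\mathbb E\min_\Pi\|\Pi v-\xi\|_2^2\le C\ell ,$$
*where $\Pi$ ranges over the labelings that make each pair $(2l-1,2l)$, $l\le m$, an edge.*

*Proof.* Let $k=\lfloor n/2\rfloor-m$ and $\mathcal J=(k/n,(k+2m)/n]$. Let $\vartheta:[0,1]\to[0,1]$ be continuous with $\vartheta(0)=0$, slope $0$ on $\mathcal J$, and slope $n/(n-2m)$ elsewhere. Put $Q=\Phi^{-1}\circ\vartheta$ and $f=Q\circ a$, and let $v$ be the values of $f$ at the nodes. Note that $|Q|\le C/n$ on $\mathcal J$.

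The function $f$ is singular at two corners. By symmetry we describe only the origin. For $|z|\le1/4$ we have $f(z)=q(\log|z|)$, where $\Phi(q(s))=c_me^{2s}$ with $c_m\in[\pi/4,\pi/2]$. Hence $q\le0$ and $q'=2\zeta(-q)$. It follows that $q',q'',q'''$ are bounded, that $q''\ge0$, and that $q'(s)\le C|s|^{-1/2}$. Therefore
$$|\nabla f|\le\frac C{|z|\sqrt{\log(1/|z|)}},\qquad|D^3f|\le\frac C{|z|^3},\qquad\Delta f=\frac{q''(\log|z|)}{|z|^2}\ge0,\qquad\int_{|z|\le1/4}\Delta f\le C .$$

*The bound on $\|Lv\|_1$.* Take a node with $3h\le|z|\le1/5$. The radial function is even in each coordinate, so $-(Lv)_z$ is the full five-point difference of $f$, even at the boundary. Taylor's formula gives
$$|(Lv)_z|\le\int_{\text{cell of }z}\Delta f+Ch^3/|z|^3 ,$$
and these terms have a bounded sum. The $O(1)$ nodes with $|z|<3h$ contribute $O(1)$, since $q'$ is bounded. Away from the two corners, $f$ is Lipschitz, and its gradient is Lipschitz except across the two lines where $a$ is an endpoint of $\mathcal J$. The $O(N)$ nodes next to these lines or to the boundary contribute $O(h)$ each, and the others $O(h^2)$ each.

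*The penalty.* Sum $h^2\sup|\nabla f|^2$ over the nonsingular cells. The annulus $2^{-j-1}<|z|\le2^{-j}$ contributes at most $C/j$, and $j\le C\log n$, so the total is at most $C\ell$. Edges at the singular cells contribute $O(1)$ to the penalty. Hence $v^TLv\le C\ell$.

Let $\bar f$ be the step function equal to $v$ on the cells. On the singular cell, $|f-\bar f|\le C(1+|\log(|z|/h)|)$. The same sum therefore gives $\int(f-\bar f)^2\le C\ell/n$, and in particular $\|v\|_2^2\le2n$.

*The matching.* Monotone rearrangement contracts $L^2$, so the quantile function of the entries of $v$ is within $C\sqrt{\ell/n}$ of $Q$ in $L^2[0,1]$. Let $V_0$ be the nodes of ranks $k+1,\dots,k+2m$. Deleting $\mathcal J$ from $[0,1]$ shows that the empirical law of $v$ outside $V_0$ is at squared Wasserstein distance $W_2^2\le C\ell/n$ from $N(0,1)$. For the empirical law of $n'$ standard normals, $\mathbb EW_2^2\le C\log\log n'/n'$ (Bobkov and Ledoux, 2019). So matching the Gaussian entries of $\xi$ to the nodes outside $V_0$ in sorted order, and the zeros to $V_0$, has expected cost at most $C\ell$.

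It remains to cover $V_0$ by $m$ disjoint edges. By (2) and Lemma 3, $V_0$ lies in the strip $0.7\le z_1+z_2\le1.3$ and meets each horizontal line in a segment shorter than the line. The number of segments of odd length is even. Shorten half of them by one node and lengthen the other half by one node. The new set is a union of $m$ disjoint edges. At most $N$ nodes were exchanged, and $|v|\le C/N$ at each of them by (2), so $\Pi v$ changes by $O(N^{-1/2})$ in norm. ∎

*Lower bound.* Take $v$ and the minimizing $\Pi$ from Lemma 4. Let $P_l$ have covariance $\Sigma(w_l,t)$ and mean $\Pi M$, where
$$M=\tfrac b2\mathbf 1\mathbf 1^T+\sqrt t\,vw_l^T .$$
For $t\le b^2/32$, every column of $M$ has norm between $b\sqrt n/4$ and $b\sqrt n$. The cosine basis has $\|u_i\|_\infty\le2/\sqrt n$, so
$$\tau_i|u_i^TM_{\cdot j}|\le\sqrt t\,\|Lv\|_1\|u_i\|_\infty\le C\sqrt{t/n}.$$
Thus $M\in\mathcal C_\delta$ once $t\le c\min\{1,n^{(1-2\delta)/3}\}$.

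Let $P_0$ have i.i.d. rows $N(\frac b2\mathbf 1,I)$. It can also be generated by drawing $\xi$, then drawing row $i$ from $N(\frac b2\mathbf 1+\sqrt t\,\xi_iw_l,\Sigma(w_l,t))$ for $i>2m$ and from $N(\frac b2\mathbf 1,I)$ for $i\le2m$. Conditioning both laws on $\xi$ and using joint convexity,
$$\mathrm{KL}(P_l\,\|\,P_0)\le Cmt^2+2t\,\mathbb E\|\Pi v-\xi\|_2^2\le Cmt^2+Ct\ell.\tag{3}$$
With $m=0$ this gives (1), because $\ell=o(\log p)$. Separately, constant means give $\mathrm{KL}(P_l\|P_0)\le Cnt^2$, which yields the term $\sqrt{\log p/n}$.

*Upper bound.* The eigenvalue with frequencies $(j,k)$ is of order $(j^2+k^2)/n$, so $\sum_{\tau_i>0}\tau_i^{-2}\le Cn^2$. A centered column of $M\in\mathcal C_\delta$ therefore has squared norm at most
$$b^2n^{-2(1+\delta)/3}\sum_{\tau_i>0}\tau_i^{-2}\le Cn\cdot n^{(1-2\delta)/3}.$$
Apply Lemma 2 to the data expressed in an orthonormal basis of $\mathbf 1^\perp$. ∎

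### A.3 Proof of Theorem 2: upper bounds

Let $d\le2$ and fix $u$ in Algorithm 1. Up to relabeling, $Y=Xu$ has independent entries $N(v_i,\sigma^2)$, where $\sigma^2=u^T\Sigma u\in[1/2,4]$, $\|v\|_2^2\le4b^2n$ and $v^TLv\le4Rn^{1-2/d}$. It suffices to estimate $\sigma^2$.

**Lemma 5.** *If $d<2$, the empirical law of $v$ belongs to $\mathcal G$ for a suitable constant $B$. If $d=2$, then $\|v\|_\infty\le C\sqrt{\log n}$ and $\int_1^\infty\Lambda_v(s)s^{-3}ds\le C$.*

*Proof.* Let $k_0=\lfloor n/2\rfloor+1$ and $k_j=\lceil k_0/2^j\rceil$, stopping when $k_j=1$. Let $x_j$ be the $k_j$-th largest entry of $v$, and put $\Delta_j=x_j-x_{j-1}$.

The vector $g_j=\min\{(v-x_{j-1})_+,\Delta_j\}$ has at most $\min(n/2,2k_j)$ nonzero entries and equals $\Delta_j$ on at least $k_j$ nodes. Across any edge, the absolute increments of the $g_j$ sum to at most that of $v$, so $\sum_jg_j^TLg_j\le v^TLv$. By (D1) and $k_j\asymp n2^{-j}$,
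$$\sum_j2^{j(2/d-1)}\Delta_j^2\le C.\tag{4}$$
The same holds for $-v$, and the norm constraint bounds the median of $v$.

If $d<2$, then (4) gives $\max v-x_j\le C2^{-\gamma j}$ with $\gamma=1/d-1/2$. Hence $v$ is bounded, and for $x\le1$ a fraction at least $cx^{1/\gamma}$ of its entries lies within $x$ of the maximum.

If $d=2$, Cauchy–Schwarz gives the bound on $\|v\|_\infty$. Since $\Lambda_v$ is unchanged by shifts of $v$, take the median to be zero, so that $x_0\le0$. Then
$$\frac1n\sum_ie^{sv_i}\le1+\sum_j2^{1-j}e^{s(\Delta_1+\dots+\Delta_j)}\le C\exp\Big(\sum_j(s\Delta_j-\tfrac12)_+\Big),$$
because $e^{1/2}<2$. Apply this to $\pm v$, and use (4) with the identity
$$\int_0^\infty(sx-\alpha)_+\,\frac{ds}{s^3}=\frac{x^2}{2\alpha}\qquad(x\ge0,\ \alpha>0).\tag{5}$$
∎

**Lemma 6.** *Let $y$ be the clipped version of $Y$. With probability at least $1-\exp(-n^{3/5})$,*
$$\Big|\frac1n\sum_i\varphi(y_i)-\frac1n\sum_i\mathbb E\varphi(Y_i)\Big|\le n^{-1/6}$$
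*simultaneously for $\varphi(x)=x^j$ with $j\le K$ and for $\varphi(x)=e^{sx}$ with $|s|\le s_1$.*

*Proof.* For each such $\varphi$, its supremum and total variation on $[-T,T]$, and also $(\mathbb E\varphi(Y_i)^2)^{1/2}$, are at most $2n^{1/100}$. Lemma 5 gives $\mathbb P(|Y_i|>T)\le n^{-4}$, so clipping changes each expectation by at most $1/n$.

Apply Hoeffding's inequality at the quantiles $i/n$ of the average distribution function of the $Y_i$. With the stated probability, the empirical distribution function is uniformly within $n^{-1/5}$ of that average. Integrating by parts finishes the proof. ∎

Since $p\le e^{\sqrt n}$, this event holds for all $u$ with probability at least $1-1/n$.

*The case $d=2$.* We have $\frac1n\sum_i\mathbb Ee^{sY_i}=e^{\sigma^2s^2/2}\frac1n\sum_ie^{sv_i}$, which is at least $e^{-2b|s|}=n^{-o(1)}$ by Jensen's inequality. Hence
$$\hat\sigma^2(u)-\sigma^2=\frac1{\log(s_1/s_0)}\int_{s_0}^{s_1}\frac{\Lambda_v(s)}{s^3}\,ds+O(n^{-1/7}).\tag{6}$$
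Now $\Lambda_v\ge0$ by Cauchy–Schwarz, and $\log(s_1/s_0)\sim\ell/2$. Lemma 5 bounds the error by $C/\ell$.

*The case $d<2$.* For even $k\le K$ and $|\beta|\le B$, let $P_{k,\beta}(x)=1+T_k(1+(x-\beta)/B)$, where $T_k$ is the Chebyshev polynomial. It is nonnegative on $\mathbb R$ and at most $2$ on $[\beta-2B,\beta]$. From $T_k(\cosh x)=\cosh kx$, it is at most $2e^{k\sqrt{2x}}$ at distance $x$ from this interval, and
$$P_{k,\beta}(\beta+x)\ge\tfrac12\exp\{ck\min(\sqrt x,1)\}\qquad(x\ge0).\tag{7}$$

**Lemma 7.** *Let $G_1,G_2\in\mathcal G$, $0\le t\le4$ and $\nu=G_2*N(0,t)$. If $|\int P_{k,\beta}\,d(G_1-\nu)|\le1$ for all these polynomials, then $t\le C(\log K)^3/K^4$.*

*Proof.* Put $J=\log K$ and $\rho=\sqrt{tJ}$. We may assume $t\ge J^3/K^4$, so that $\rho\ge J^2/K^2$. Each $G_i$ then has mass at least $e^{-CJ}$ within $\rho$ of its largest support point $\beta_i$.

We first show that $\beta_1\le\beta_2+C\rho$. Let $k$ be the largest even integer not exceeding $J/\sqrt\rho$. Then $k\le K$, $k\asymp J/\sqrt\rho$ and $k^4t\le J^3$. Young's inequality $\alpha|Z|^{1/2}\le Z^2/4+\alpha^{4/3}$ gives
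$$\int P_{k,\beta_2}\,d\nu\le2\,\mathbb E\exp\big(\sqrt2\,kt^{1/4}|Z|^{1/2}\big)\le C\exp\{C(k^4t)^{1/3}\}\le e^{CJ}.$$
Let $D=\beta_1-\beta_2\le2B$. If $D\ge2\rho$, then (7) gives $\int P_{k,\beta_2}\,dG_1\ge\exp(ck\sqrt D-CJ)$. Comparing the two integrals yields $D\le CJ^2/k^2\le C\rho$.

It follows that
$$\nu([\beta_1+\rho,\infty))\ge e^{-CJ}\,\mathbb P(Z\ge C\sqrt J)\ge e^{-C'J}.$$
On the other hand, $\int P_{K,\beta_1}\,d\nu\le1+\int P_{K,\beta_1}\,dG_1\le3$. By (7), $K\min(\sqrt\rho,1)\le CJ$. For large $K$ this means $\rho\le CJ^2/K^2$, that is, $t\le CJ^3/K^4$. ∎

By Lemmas 5 and 6, the true $\sigma^2$ is feasible. Take any two feasible values $\sigma_1^2$ and $\sigma_2^2=\sigma_1^2+t$, with laws $G_1$ and $G_2$. For $P=P_{k,\beta}$, the polynomial $\tilde P(x)=\mathbb EP(x+\mathrm i\sigma_1Z)$ satisfies $\mathbb E\tilde P(x+\sigma_1Z)=P(x)$. Therefore
$$\int P\,d\big(G_1-G_2*N(0,t)\big)=\int\tilde P\,d\big(G_1*N(0,\sigma_1^2)-G_2*N(0,\sigma_2^2)\big).$$
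The absolute values of the coefficients of $\tilde P$ sum to at most $C^KK^{K/2}\le n^{1/100}$. So the right side is at most $2n^{1/100-1/6}\le1$ in absolute value. Lemma 7 gives $t\le C\ell^7/(\log n)^4$. ∎

### A.4 Proof of Theorem 2: lower bounds

*The case $d<2$.* We replace a Gaussian convolution by a law that has the same moments but no thin tails.

**Lemma 8.** *Let $K$ be any sufficiently large integer, and put $\theta=(\log K)^3/(1024K^4)$. Let $U$ be the uniform law on $[-1,1]$ and $\nu=U*N(0,\theta)$. There is a law $G$ on an interval $I\subset[-2,2]$ that has the same first $K$ moments as $\nu$ and satisfies $G(dx)\ge g(x)\,dx$, where $g>0$ and $\int_I1/g\le C$.*

*Proof.* Let $J=\log K$, $\rho=\sqrt{\theta J}$ and $I=[-1-\rho,1+\rho]$. The density of $\nu$ is at least $1/5$ on $[-1,1]$, at least $ce^{-J}=c/K$ on $I$, and at most $e^{-x^2/(2\theta)}$ at $\pm(1+x)$. Let $g$ be half this density. Then $\int_I1/g\le20+C\rho K\le C$.

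Let $P$ have degree at most $K$ and be nonnegative on $I$, and let $A=\max_{[-1,1]}P$. The Markov inequality $|P'|\le K^2A$ on $[-1,1]$ gives
$$A\le2K^2\int_{-1}^1P\le10K^2\int_IP\,d\nu .$$
The extremal property of Chebyshev polynomials gives $|P(\pm(1+x))|\le Ae^{K\sqrt{2x}}$. Our choice of $\theta$ ensures $K\sqrt{2x}\le x^2/(4\theta)$ for $x\ge\rho$. Hence
$$\int_{I^c}|P|\,d\nu\le2A\int_\rho^\infty e^{-x^2/(4\theta)}dx\le CK^2\sqrt\theta\,e^{-J/4}\int_IP\,d\nu\le\frac12\int_IP\,d\nu ,$$
since $K^2\sqrt\theta\le J^{3/2}$.

So the functional $P\mapsto\int P\,d\nu-\frac12\int_IP\,d\nu$ is nonnegative on all such $P$. By the Riesz extension and representation theorems, it is given on polynomials of degree at most $K$ by a positive measure on $I$. Adding $\frac12\nu|_I$ to this measure gives $G$. ∎

Take $K=\lceil5\log n/\ell\rceil$, a small constant $\eta\le1/2$, and $t=\eta^2\theta\asymp\ell^7/(\log n)^4$. Under both hypotheses the mean is $\eta\,\xi w_1^T$ with i.i.d. $\xi_i$. Under the first, $\xi_i\sim U$ and $\Sigma=I$. Under the second, $\xi_i\sim G$ and $\Sigma=\Sigma(w_1,t)$.

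To check admissibility, place the sorted sample along the numbering in (D2). For consecutive sample points $x<x'$ from $G$, Cauchy–Schwarz gives $(x'-x)^2\le G((x,x'))\int_x^{x'}1/g$. The gap containing any fixed point has expected $G$-mass at most $2/n$. The squared gaps therefore have expected sum at most $C/n$, and the same holds for $U$. By (D2), the expected penalty is at most $C\eta^2n^{1-2/d}$. For small $\eta$ the mean is thus admissible with probability at least $9/10$.

The laws of one row differ only in the direction $w_1$. In that direction, after rescaling, they are $N(0,1)$ convolved with $\nu$ and with $G$, both shrunk by the factor $\sqrt2\,\eta/\sqrt{1-2t}\le1$. Let $D_j$ be the difference of the $j$-th moments of $\nu$ and $G$. It vanishes for $j\le K$, and always $|D_j|\le2(2+\sqrt{\theta j})^j$. Expanding the two densities in Hermite polynomials and applying Cauchy–Schwarz bounds their total variation distance by
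$$\Big(\sum_{j>K}\frac{D_j^2}{j!}\Big)^{1/2}\le\Big(4\sum_{j>K}(C/K)^j\Big)^{1/2}\le n^{-2}.$$
The two laws of $X$ are therefore within $1/n$ in total variation.

*The case $d\ge2$.* Let $\xi\sim N(0,I_n)$. If the mean is $\sqrt t\,\xi w^T$ and the covariance is $\Sigma(w,t)$, the rows of $X$ are exactly i.i.d. $N(0,I)$. This hypothesis cannot be distinguished from $M=0$, $\Sigma=I$, so only admissibility is at issue.

**Lemma 9.** *Let $\xi_{(1)}\ge\dots\ge\xi_{(n)}$ be the order statistics and let $\varepsilon>0$. There are i.i.d. standard exponential variables $E_k$ and a bounded function $\omega$, with $\omega(x)\sim1/(2\log(1/x))$ as $x\to0$, such that with probability at least $1-\varepsilon$,*
$$\xi_{(i)}-\xi_{(j)}\le\sqrt{\omega(j/n)}\,\sum_{k=i}^{j-1}\frac{E_k}k\qquad\text{for all }i<j\le3n/4 .$$

*Proof.* The function $H=-\log\bar\Phi$ is convex with $H'=1/\zeta$. Rényi's representation gives $H(\xi_{(k)})-H(\xi_{(k+1)})=E_k/k$. So the inequality holds with $\zeta(\xi_{(j)})$ in place of $\sqrt{\omega(j/n)}$.

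The values $\bar\Phi(\xi_{(j)})$ are uniform order statistics, distributed as normalized partial sums of exponentials. By the law of large numbers there is $A=A(\varepsilon)$ such that, with probability at least $1-\varepsilon$, they are at most $\min(Aj/n,4/5)$ for all $j\le3n/4$. Take $\omega(x)=\zeta\big(\bar\Phi^{-1}(\min(Ax,4/5))\big)^2$. ∎

Place the sorted sample along the numbering in (D2), and apply Lemma 9 to both tails with $\varepsilon=1/100$. On the resulting event, the penalty of $\xi$ is bounded by a variable whose expectation is at most
$$C\sum_{i\le n/2}\frac{i^{-2/d}}{\log(en/i)}\le\begin{cases}C\ell,&d=2,\\Cn^{1-2/d},&d>2.\end{cases}$$
By Markov's inequality, the mean is admissible with probability at least $9/10$ for $t=c/\ell$ if $d=2$, and for $t=c$ if $d>2$. ∎

### A.5 Proof of Theorem 3

*Upper bound.* We claim that, uniformly over $v$ with $v^TLv\le4R$,
$$\int_{s_0}^\infty\Lambda_v(s)\,\frac{ds}{s^3}\le\frac{v^TLv}{2\pi}+o(1).\tag{8}$$
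Given (8), the first term on the right of (6) lies in $[0,(4+o(1))R/(\pi\ell)]$ for $u=e_j\pm e_k$, and in $[0,(1+o(1))R/(\pi\ell)]$ for $u=e_j$. These biases are all nonnegative, so the difference in Step 2 gives $\|\hat\Sigma-\Sigma\|_\infty\le(1+o(1))R/(\pi\ell)$.

To prove (8), put the nodes on the grid of mesh $1/(N-1)$ in the unit square. Cut each cell into two right triangles and let $f$ be the piecewise linear interpolant of $v$. Each edge is a leg of at most two triangles, so $\int|\nabla f|^2\le v^TLv$.

Shrink a triangle at node $i$ toward that node by the factor $1/s$, where $s\ge1$. This gives a region of area at least $1/(2ns^2)$ on which $f\ge v_i-C/s$. The same applies to $-f$, so
$$\frac1n\sum_ie^{\pm sv_i}\le Cs^2\int e^{\pm sf}.\tag{9}$$

A subset of the square of area $\alpha$ has relative perimeter at least $\mathcal I(\alpha)$, where $\mathcal I(\alpha)^2=\min\{\pi\alpha,1,\pi(1-\alpha)\}$ (see Brezis and Bruckstein, 2021). By the Pólya–Szegő principle (see Cianchi, Edmunds and Gurka, 1996), the decreasing rearrangement $f^*$ of $f$ is locally absolutely continuous, and
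$$\int_0^1\mathcal I(\alpha)^2\,(f^*)'(\alpha)^2\,d\alpha\le\int|\nabla f|^2 .$$
Shift $v$ so that $f^*(1/2)=0$. For $x\ge\log\pi$, put $F_+(x)=f^*(e^{-x})$ and $F_-(x)=-f^*(1-e^{-x})$. Then $F_\pm(\log\pi)\le C$ and
$$\pi\int(F_+')^2+\pi\int(F_-')^2\le v^TLv.\tag{10}$$

Fix $\eta\in(0,1)$. For all $x\ge\log\pi$,
$$sF_\pm(x)-x\le Cs-\eta x+\int_{\log\pi}^\infty\big(sF_\pm'-(1-\eta)\big)_+ .$$
Exponentiating and integrating over $x$ gives
$$\log\int e^{\pm sf}\le Cs+\log(1+1/\eta)+\int_{\log\pi}^\infty\big(sF_\pm'-(1-\eta)\big)_+ .$$
By (9), (5) and (10), the left side of (8) is at most $v^TLv/\{2\pi(1-\eta)\}+C_\eta/s_0$. Since $s_0\to\infty$ and $\eta$ is arbitrary, (8) follows.

*Lower bound.* Put $\xi_{(i)}$ at the node of rank $i$ in the ranking of Section A.2. We claim that the penalty is at most $(\pi+o(1))\ell$ with probability at least $1-2\varepsilon-o(1)$.

Consider the edges whose ranks are $i<j$ with $i\le n/2$; the others are symmetric. By (2), $j\le3n/4$. On the event of Lemma 9, the triangle inequality bounds the square root of their total penalty by $\sqrt{A_1}+\sqrt{A_2}$, where
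$$A_1=\sum_{\text{edges}}\omega(j/n)\frac{(j-i)^2}{i^2},\qquad A_2=\sum_{\text{edges}}\omega(j/n)\Big(\sum_{k=i}^{j-1}\frac{E_k-1}k\Big)^2 .$$

Use the coordinates $x=Nz$, which are half-integers. By Sierpiński's bound for the circle problem, the number $\mathcal N(\varrho)$ of integer points in the centered disc of radius $\varrho$ is $\pi\varrho^2+O(\varrho^{2/3})$. The number of half-integer points is $\mathcal N(\sqrt2\varrho)-\mathcal N(\varrho)$. A node with $|x|\le N/4$ therefore has rank
$$i=\pi|x|^2/4+O(|x|^{2/3}).$$
Within this disc, the edge from $x$ to $x+e_l$, for $l=1,2$, has $j-i=\pi x_l/2+O(|x|^{2/3})$. All remaining edges have $i\ge cn$ and $j-i\le CN$, and contribute $O(1)$ to $A_1$.

In both cases $j-i\le C\sqrt i$, so $\mathbb EA_2\le C\sum_ii^{-3/2}\le C$.

As $|x|\to\infty$ and $N/|x|\to\infty$, the two edges leaving $x$ have $\sum(j-i)^2/i^2\sim4/|x|^2$, while $\omega(j/n)\sim1/\{4\log(N/|x|)\}$. The ranges where $|x|$ or $N/|x|$ is bounded contribute $O(1)$. Hence
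$$A_1=(1+o(1))\,\frac\pi2\int_1^{N/4}\frac{d\varrho}{\varrho\log(N/\varrho)}=\Big(\frac\pi2+o(1)\Big)\ell .$$
Adding the opposite corner proves the claim.

Now take $t=(1-\varepsilon)R/(\pi\ell)$, and use the mean $\sqrt t\,\xi w^T$ with covariance $\Sigma(w,t)$, once for $w=e_1+e_2$ and once for $w=e_1-e_2$. Each mean is admissible with probability at least $1-3\varepsilon$. Both hypotheses give $X$ the same law, and their values of $\Sigma_{12}$ are $-t$ and $t$.

For any estimator, the two losses truncated at $2t$ sum to at least $2t$. Removing the inadmissible event leaves $r_\Sigma\ge t-6\varepsilon t$. Let $\varepsilon\to0$. ∎

### A.6 Proof of Theorem 4

*Upper bound.* Ignoring the links gives $r^{(m)}\le r$, so we may assume $m\ge\log p$. A column in $\mathcal E_R$ has penalty at most $R$. A column in $\mathcal C_\delta$ with $\delta\ge1/2$ has penalty at most
$$4b^2n^{-2(1+\delta)/3}\sum_{\tau_i>0}\tau_i^{-1}\le C\log n .$$
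Apply Lemma 2, with $D=C\log p$, to the $m$ independent rows $(X_{2l-1,\cdot}-X_{2l,\cdot})/\sqrt2$. The error is at most $C\sqrt{\log p/m}$.

*Lower bound.* For $\mathcal C_\delta$ with any $\delta>0$, inequality (3) gives (1) when
$$t=c\min\{1,\ n^{(1-2\delta)/3},\ \sqrt{\log p/m}\}.$$
The bound $c\sqrt{\log p/n}$ from constant means is unaffected by the links. Together these give the claim.

For $\mathcal E_R$, take $\xi$, $v$ and $\Pi$ from Lemma 4. Let $P_l$ have mean $\sqrt t\,\xi w_l^T$ and covariance $\Sigma(w_l,t)$. The eigenvalues of $L$ are at most $8$, so the penalty of $\Pi^{-1}\xi$ is at most $2v^TLv+16\|\Pi v-\xi\|_2^2$, whose expectation is at most $C\ell$. The mean is therefore admissible with probability at least $9/10$ when $t\le c/\ell$.

Under $P_l$ the rows are independent, and all but the first $2m$ are $N(0,I)$. With $P_0$ the law of i.i.d. $N(0,I)$ rows, $\mathrm{KL}(P_l\|P_0)\le Cmt^2$. Thus (1) holds for $t=c\min\{1/\ell,\sqrt{\log p/m}\}$. ∎
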